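# A Short Proof That the Subsample Bootstrap Finds the Optimal Sample Fraction in Tail Index Estimation

Claude

*Autonomous unpublished manuscript*

Danielsson, de Haan, Peng, and de Vries (2001) select the number of order statistics in Hill's estimator by minimizing a bootstrap mean squared error. We give a short proof of their main theorem: under second-order regular variation with a negative second-order parameter, and for resamples of size $O(n^{1-\varepsilon})$, the minimizer over an intermediate range containing the theoretical optimum is asymptotic to that optimum. The proof conditions on the bootstrap threshold and computes one second moment. It uses no empirical process bounds, Potter inequalities, or asymptotic normality. We assume that the logarithm of the positive observations has a finite fourth moment, which is automatic after censoring from below. An example shows that the original statement is false without some condition of this kind.

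*AMS 2020 subject classifications:* 62G32, 62G09.

*Key words and phrases:* Hill estimator, subsample bootstrap, mean squared error, second-order regular variation, sample fraction.

## 1. INTRODUCTION

Consider a sample $\mathscr X_n=\{X_1,\dots,X_n\}$ of independent observations from a distribution function $F$ with

$$1-F\in \mathrm{RV}_{-1/\gamma},\qquad \gamma>0, \tag{1.1}$$

where $\mathrm{RV}_\alpha$ stands for regular variation at infinity with index $\alpha$. In terms of the order statistics $X_{n,1}\le\dots\le X_{n,n}$, put

$$\gamma_n(k):=\frac1k\sum_{i=1}^k\log\frac{X_{n,n-i+1}}{X_{n,n-k}},\qquad M_n(k):=\frac1k\sum_{i=1}^k\Big(\log\frac{X_{n,n-i+1}}{X_{n,n-k}}\Big)^2 .$$

The first statistic is Hill's (1975) estimator of $\gamma$. The best choice of $k$ depends on the second-order behavior of $U(t):=\inf\{x:F(x)\ge 1-1/t\}$. Throughout we assume that

$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho}\quad(x>0),\qquad \rho<0, \tag{1.2}$$

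where $A$ is eventually of one sign and $|A|\in\mathrm{RV}_\rho$.

Hall (1990) proposed choosing $k$ by a bootstrap with resamples much smaller than the sample. Danielsson *et al.* (2001) applied this idea to $M_n(k)-2\gamma_n(k)^2$, whose limit is known to be zero. Their main result, Theorem 4, locates the minimizer of the bootstrap second moment of this statistic. We reprove it as Theorem 2 below.

The original proof starts from weighted almost sure bounds for the uniform empirical process. A long chain of estimates turns these into Potter-type inequalities for the empirical version of $U$. Those are combined with a bivariate central limit theorem to expand the bootstrap statistics. The expansions hold in probability along a sequence of values of $k$. The passage to conditional second moments, uniformly in $k$, is not written out there.

Our proof works with second moments from the start. Given the bootstrap threshold, the $k$ bootstrap log-excesses are i.i.d., so the mean squared error is a squared bias plus a variance, up to a small explicit remainder. It is then enough to compare *one* log-excess with an exponential variable in $L^2$. For this we need only one property of the data: partial sums of exponential variables satisfy $S_j=j+O(j^{1-\theta})$ for $\theta<1/2$. Once a path with this property is fixed, no $o_p$-terms occur, and uniformity in $k$ requires no further estimate.

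The devices we combine are known. Conditioning on an intermediate order statistic is classical; Boucheron and Thomas (2015) use it to obtain variance and concentration bounds for Hill's estimator. The work closest in method is Bobbia *et al.* (2019), who couple the exceedances of the original sample with Pareto variables. Our (3.6) is a bootstrap counterpart of the expansion behind their Theorem 3.7. Coupling arguments for the bootstrap go back to Bickel and Freedman (1981), and resampling through the empirical quantile function is used by Csörgő and Mason (1989). The description of the optimum through the function $s$ below comes from Dekkers and de Haan (1993). Danielsson *et al.* also start from the representation (3.1).

We know of no other proof of the theorem. Draisma *et al.* (1999) carry the original argument over to other estimators. Litvinova and Silvapulle (2020) and de Haan and Zhou (2024) expand the bootstrap tail quantile process, with the different aim of approximating the distribution of an estimator.

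## 2. MAIN RESULTS

Draw $X_1^*,\dots,X_m^*$ from $\mathscr X_n$ with replacement. The resample size $m=m(n)$ is called $n_1$ by Danielsson *et al.* Stars mark statistics of the resample. Define

$$T^*:=M_m^*(k)-2\gamma_m^*(k)^2,\qquad Q(m,k):=E\big((T^*)^2\mid\mathscr X_n\big),$$

and

$$R(m,k):=\frac{4\gamma^4}{k}+\beta^2A^2\Big(\frac mk\Big),\qquad \beta:=\frac{2\gamma\rho}{(1-\rho)^2}.$$

Two points in the original statement have to be made precise. First, it requires $k\to\infty$ and $k/m\to0$. Accordingly, we let $k$ run through any nonempty sets of integers $K_n$ with

$$\min K_n\to\infty,\qquad \max K_n/m\to0. \tag{2.1}$$

Second, $Q$ averages over all resamples, including those whose threshold $X^*_{m,m-k}$ is close to zero or negative. We set $T^*:=0$ when the threshold is not positive, and assume

$$E\big[(\log X_1)^4;\ 0<X_1<1\big]<\infty. \tag{2.2}$$

This condition is absent from the original statement, but Section 4.1 shows that the statement fails if the lower tail is left unrestricted. The condition holds whenever $F$ has a bounded density near zero, as the Student and Fréchet laws do. It holds for *every* $F$ once the observations are replaced by $\max(X_i,1)$, a change that does not affect (1.2).

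**THEOREM 1.** *Assume (1.2), (2.1), (2.2), and $m=O(n^{1-\varepsilon})$ for some $0<\varepsilon<1$. Then*

$$\max_{k\in K_n}\left|\frac{Q(m,k)}{R(m,k)}-1\right|\xrightarrow{P}0 .$$

Let $s$ be a positive nonincreasing function with $A^2(t)\sim\int_t^\infty s(u)\,du$, let $s^-$ be its generalized inverse, and put

$$\bar k(m):=\frac{m}{s^-\big(\gamma^2(1-\rho)^4/(m\rho^2)\big)} .$$

**THEOREM 2** (Danielsson *et al.*, 2001, Theorem 4). *Under the assumptions of Theorem 1, suppose that the sets $K_n$ contain a sequence asymptotic to $\bar k(m)$. If $k^*(m)$ minimizes $Q(m,\cdot)$ over $K_n$, then*

$$k^*(m)/\bar k(m)\xrightarrow{P}1 .$$

*Remark 1.* Since $\bar k\in\mathrm{RV}_\lambda$ with $\lambda:=-2\rho/(1-2\rho)\in(0,1)$, the integers between $\log m$ and $m/\log m$ form an admissible $K_n$ whatever the parameters are. The function $F$ need not be continuous, and $m$ may tend to infinity arbitrarily slowly.

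The two-step rule in Theorem 6 of Danielsson *et al.* is a direct consequence. Its target is $k_0(n):=n/s^-(\gamma^2(1-\rho)^2/n)$, the asymptotically optimal choice for Hill's estimator.

**COROLLARY 3.** *Let $A(t)=ct^\rho$, and let the assumptions of Theorem 2 hold for two resample sizes $n_1$ and $n_2\sim n_1^2/n$. With $\hat\lambda:=\log k^*(n_1)/\log n_1$,*

$$\frac{1}{k_0(n)}\cdot\frac{k^*(n_1)^2}{k^*(n_2)}\Big(\frac{\hat\lambda}{2-\hat\lambda}\Big)^{2(1-\hat\lambda)}\xrightarrow{P}1 .$$

## 3. PROOFS

We use three textbook facts on regular variation. In each of them $g\in\mathrm{RV}_\alpha$ with $\alpha<0$, and $t\to\infty$.

**(a)** We have $g(tx)/g(t)\to x^\alpha$ uniformly in $x\ge x_0$, for each $x_0>0$ (Bingham *et al.*, 1987, Theorem 1.5.2).

**(b)** If $h$ is measurable and $(h(tx)-h(t))/g(t)\to(x^\alpha-1)/\alpha$ for all $x>0$, then $h$ has a finite limit $h(\infty)$, and $h(t)-h(\infty)\sim g(t)/\alpha$ (de Haan and Ferreira, 2006, Theorem B.2.2).

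**(c)** If $g(t)\sim\int_t^\infty s(u)\,du$ with $s$ nonincreasing, then $ts(t)\sim-\alpha g(t)$ (*ibid.*, Proposition B.1.9).

Take logarithms in (1.2) and apply (b) to $\pm(\log U(t)-\gamma\log t)$. For some constant $c_0$ this gives

$$\log U(t)=c_0+\gamma\log t+r(t),\qquad r(t)\sim A(t)/\rho . \tag{3.1}$$

We also use Bernstein's inequality: a binomial variable $N$ with mean $\nu$ satisfies $P(|N-\nu|\ge x)\le2\exp(-x^2/(2\nu+x))$. The $L^p$ norm is written $\|\cdot\|_p$.

**LEMMA 4.** *Let $Z_1,\dots,Z_k$ be independent copies of a variable $Z$ with mean $\mu$ and $EZ^4<\infty$, and let $\bar Z$ be their average. Put*

$$T:=\frac1k\sum_{i=1}^k Z_i^2-2\bar Z^2,\qquad B(Z):=EZ^2-2\mu^2,\qquad\sigma^2(Z):=\operatorname{Var}(Z^2-4\mu Z).$$

*Then $ET^2\le EZ^4$ and*

$$\Big|\,\|T\|_2-\sqrt{B(Z)^2+\sigma^2(Z)/k}\,\Big|\le\frac{4\|Z-\mu\|_4^2}{k}.$$

*Proof.* The first bound follows from $|T|\le k^{-1}\sum Z_i^2$. For the second, write

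$$T=\frac1k\sum_{i=1}^k\big(Z_i^2-4\mu Z_i+2\mu^2\big)-2(\bar Z-\mu)^2 .$$

The first term has mean $B(Z)$ and variance $\sigma^2(Z)/k$. Expanding the fourth power gives $E(\bar Z-\mu)^4\le3E(Z-\mu)^4/k^2$. Now apply the triangle inequality in $L^2$. ∎

***Proof of Theorem 1.*** Until Step 5, suppose that $X_1\ge1$. Then $r$ is bounded on $(1,\infty)$.

*Step 1: Fixing the data.* Let $S_1<S_2<\cdots$ be the partial sums of independent standard exponential variables. The ratios $S_j/S_{n+1}$, $j\le n$, are distributed as uniform order statistics. The assertion involves only the law of the ordered sample for each $n$, so we may take

$$X_{n,n-j+1}=U(S_{n+1}/S_j),\qquad 1\le j\le n .$$

Put $S(x):=S_{\lceil x\rceil}$ and $\theta:=1/(2+\varepsilon)<1/2$. By the law of the iterated logarithm, $S_j=j+O(j^{1-\theta})$ almost surely. Fix a path with this property. Then

$$\Big|\log\frac{S(x)}x\Big|\le Cx^{-\theta}\qquad\text{for all }x>0, \tag{3.2}$$

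since the left side grows only logarithmically as $x\downarrow0$. Constants $C$ may depend on the path, but not on $n$, on $k$, or on the variable $v$ below. In Steps 2–4 all expectations refer to the resampling.

It suffices to show that $Q(m,k)\sim R(m,k)$ on this path for every sequence $k=k(n)\in K_n$, because we may choose the sequence at which the maximum in the theorem is attained.

*Step 2: Conditioning on the threshold.* Let $t(v):=S_{n+1}/S(nv)$. Generate the resample as $X_i^*=U(t(V_i))$, with $V_1,\dots,V_m$ independent and uniform on $(0,1)$. Let $V$ be the $(k+1)$th smallest of the $V_i$. As $t$ is nonincreasing, the bootstrap threshold is $U(t(V))$.

Given $V=v$, the $k$ smaller $V_i$ are, apart from their order, independent and uniform on $(0,v)$. Thus they are copies of $ve^{-\xi}$, where $\xi$ is standard exponential. Hence $T^*$ is conditionally distributed as the $T$ of Lemma 4, with $Z$ equal to

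$$Z_v:=\log\frac{U(t(ve^{-\xi}))}{U(t(v))}=\gamma\xi_v+r\big(t(v)e^{\xi_v}\big)-r\big(t(v)\big),\qquad \xi_v:=\log\frac{S(nv)}{S(nve^{-\xi})}\ge0. \tag{3.3}$$

If $nv\le1$, then $\xi_v=0$. Otherwise $S(nv)\le Cnv$, while $S(x)\ge x/C$ for all $x>0$. So for all $n$ and $v$,

$$0\le\xi_v\le\xi+C,\qquad 0\le Z_v\le\gamma\xi+C. \tag{3.4}$$

By Lemma 4, the function $q(v):=E((T^*)^2\mid V=v)$ is therefore bounded by a constant.

*Step 3: A typical threshold.* Let $v=v(n)\sim k/m$. Since $n/m\ge n^\varepsilon/C\ge k^\varepsilon/C$ for large $n$, we have $nv\ge k^{1+\varepsilon}/C$. Apply (3.2) at $nv$ and at $nve^{-\xi}$. Because $2\theta<1$ and $(1+\varepsilon)\theta>1/2$,

$$\|\xi_v-\xi\|_2\le 2C(nv)^{-\theta}\,\|e^{\theta\xi}\|_2=o(k^{-1/2}). \tag{3.5}$$

Write $a:=A(m/k)$ and $\psi(z):=(e^{\rho z}-1)/\rho$. Put $\delta:=\sqrt{R(m,k)}$, which is of exact order $|a|+k^{-1/2}$ and tends to zero. As $t(v)\sim m/k\to\infty$, (3.1) and (a) give

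$$r\big(t(v)e^{z}\big)-r\big(t(v)\big)=a\psi(z)+o(|a|)\qquad\text{uniformly in }z\ge0 .$$

The function $\psi$ is Lipschitz on $[0,\infty)$, so (3.3) and (3.5) yield

$$\big\|Z_v-\gamma\xi-a\psi(\xi)\big\|_2=o(\delta). \tag{3.6}$$

Now $B$ is a continuous quadratic form on $L^2$. It vanishes at $\gamma\xi$, and $B(\gamma\xi+W)=2\gamma E[(\xi-2)W]+B(W)$. Moreover,

$$E[(\xi-2)\psi(\xi)]=\frac1\rho\Big(\frac1{(1-\rho)^2}-\frac2{1-\rho}+1\Big)=\frac{\rho}{(1-\rho)^2}.$$

Hence $B(Z_v)=\beta a+o(\delta)$. By (3.4), (3.6), and dominated convergence,

$$\sigma^2(Z_v)\to\gamma^4\operatorname{Var}(\xi^2-4\xi)=4\gamma^4 .$$

The remainder in Lemma 4 is $O(1/k)=o(\delta)$, again by (3.4). We conclude that $q(v)\sim R(m,k)$.

*Step 4: Averaging over the threshold.* The sequence $v\sim k/m$ was arbitrary, so $q(v)\sim R(m,k)$ uniformly on $I:=\{v:|mv-k|\le k^{2/3}\}$. If $V\notin I$, then the number of $V_i$ below one of the endpoints of $I$ differs from its mean by at least $k^{2/3}$. That mean is at most $2k$, so Bernstein's inequality gives

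$$P(V\notin I)\le4\exp(-k^{1/3}/5)=o(1/k).$$

Since $q$ is bounded and $R(m,k)\ge4\gamma^4/k$, we obtain $Q(m,k)=Eq(V)\sim R(m,k)$. This proves the theorem when $X_1\ge1$.

*Step 5: Observations below 1.* Return to the original sample, with $F$ general. Let $Q'$ be computed from the values $\max(X_i,1)$, so that the theorem holds for $Q'$. Put $\ell(x):=|\log x|$ for $x>0$ and $\ell(x):=0$ otherwise. By (1.1) and (2.2), $E\ell(X_1)^4<\infty$.

Both versions of $(T^*)^2$ are at most $16\sum_i\ell(X_i^*)^4$. They agree unless at most $k$ resampled values are $\ge1$. In the $i$th term of the sum, impose this restriction only on the other $m-1$ draws. By independence,

$$\max_{k\in K_n}|Q(m,k)-Q'(m,k)|\le16m\Big(\frac1n\sum_{j=1}^n\ell(X_j)^4\Big)P\big(N\le\max K_n\mid\mathscr X_n\big).$$

Here $N$ is binomial with $m-1$ trials and success probability $n^{-1}\#\{j:X_j\ge1\}$, which tends to $P(X_1\ge1)>0$. By the strong law, (2.1), and Bernstein's inequality, the right side is almost surely exponentially small in $m$. It is therefore negligible compared with $R(m,k)\ge4\gamma^4/m$. ∎

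***Proof of Theorem 2.*** Write $\bar k=\bar k(m)$ and $\tau:=m/\bar k=s^-(4\gamma^4/(\beta^2m))$. By (c), $ts(t)\sim2|\rho|A^2(t)$. In particular $s$ is regularly varying, $\tau\to\infty$, and $s(\tau)\sim4\gamma^4/(\beta^2m)$. Thus $\beta^2A^2(\tau)\sim4\gamma^4/(2|\rho|\bar k)$.

Suppose that $k\in K_n$ and $k/\bar k\to y\in[0,\infty]$ along some subsequence. Then by (a),

$$\frac{\bar k\,R(m,k)}{4\gamma^4}=\frac{\bar k}k+\frac{1+o(1)}{2|\rho|}\,\frac{A^2(m/k)}{A^2(\tau)}\longrightarrow f(y):=\frac1y+\frac{y^{2|\rho|}}{2|\rho|}, \tag{3.7}$$

where $f(0)=f(\infty)=\infty$. (For $y=\infty$, apply (a) to the reciprocal of the ratio. For $y=0$, the first term suffices.) The function $f$ has its unique minimum at $y=1$.

Every subsequence has a further subsequence along which the convergence in Theorem 1 is almost sure. Along it, compare $k^*(m)$ with a sequence in $K_n$ asymptotic to $\bar k$. By (3.7), every limit point $y$ of $k^*(m)/\bar k$ satisfies $f(y)\le f(1)$, and so equals 1. ∎

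***Proof of Corollary 3.*** Here $s(t)\sim2|\rho|c^2t^{2\rho-1}$. Hence $\bar k(m)\sim c_1m^\lambda$ for some $c_1>0$, and

$$\frac{k_0(n)}{\bar k(n)}\to\Big(\frac{\rho^2}{(1-\rho)^2}\Big)^{1/(1-2\rho)}=\Big(\frac\lambda{2-\lambda}\Big)^{2(1-\lambda)} .$$

Theorem 2 gives $\hat\lambda\to\lambda$ and $k^*(n_1)^2/(k^*(n_2)\bar k(n))\to1$ in probability. Combining the three limits proves the claim. ∎

## 4. THE ROLE OF THE ASSUMPTIONS

Nothing in this section is needed for the proofs above.

### 4.1. *The Lower Tail*

Condition (2.2) cannot simply be deleted from Theorem 2. Let $X_1>0$ satisfy (1.2), with $P(\log X_1<-e^y)=y^{-1/3}$ for large $y$. Put $D:=-\log X_{n,1}$ and $D':=\max_{i\ge2}|\log X_{n,i}|$.

Divided by $n^3$, the two largest values of $\log|\log X_i|$ converge jointly in law to $(S_1^{-3},S_2^{-3})$. With probability tending to one, the largest comes from $X_{n,1}$ and $0\le D'/D\le e^{-n^2}$. We work on this event.

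Let $N$ count the resampled values other than $X_{n,1}$. It is binomial with parameters $m$ and $1-1/n$; write $p_j:=P(N=j)$. If $N>k$, all log-excesses are at most $2D'$. If $N\le k$, then $N$ of them equal $D+O(D')$ and the rest vanish. So, uniformly in $k$,

$$T^*/D^2=\big(N/k-2(N/k)^2\big)1_{\{N\le k\}}+O(e^{-n^2}).$$

Since $|x-2x^2|\le1$ on $[0,1]$, with equality at $x=1$,

$$p_k-O(e^{-n^2})\le Q(m,k)/D^4\le p_0+\dots+p_k+O(e^{-n^2}).$$

Now $p_{j+1}/p_j\ge(n-1)/m\to\infty$ for $j<m$, and $p_0=n^{-m}$ is of larger order than $e^{-n^2}$. Hence $Q(m,k)$ is strictly increasing in $k$ for large $n$. Its minimizer over the range in Remark 1 is $\lceil\log m\rceil$, which is $o(\bar k(m))$.

### 4.2. *The Resample Size*

The rate $m=O(n^{1-\varepsilon})$ was needed only in (3.5). A maximal inequality removes it from Theorem 2.

**PROPOSITION 5.** *If $X_1\ge1$, then Theorem 2 holds with $m=O(n^{1-\varepsilon})$ weakened to $m/n\to0$.*

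*Proof.* Represent the data as in Step 1, with any $\theta\in(0,1/2)$. Put $x_n:=\bar k\sqrt{n/m}$ and

$$d(x):=x^{-1/2}+\sup_{j\ge x}|S_j/j-1|,\qquad \Delta_n:=\int_0^\infty(1+z)\,d(x_ne^{-z})\,e^{-z}\,dz .$$

Doob's $L^2$ inequality for the reverse martingale $S_j/j$ gives $Ed(x)\le3x^{-1/2}$. Hence $E\Delta_n\le18x_n^{-1/2}=o(\bar k^{-1/2})$. After passing to a subsequence, we may assume that $\Delta_n=o(\bar k^{-1/2})$ almost surely. Fix a path with this property and (3.2).

The function $d$ is nonincreasing, and $|\log(S(x)/x)|\le Cd(x)$. So $|\xi_v-\xi|\le Cd(x_ne^{-\xi})$ whenever $nv\ge x_n$. For such $v$, (3.4) gives $|B(\xi_v)|=|B(\xi_v)-B(\xi)|\le C\Delta_n$.

In Step 3 we still have $nv\to\infty$, and thus $\|\xi_v-\xi\|_2\to0$ and $\|Z_v-\gamma\xi_v-a\psi(\xi)\|_2=o(|a|)$. Consequently

$$\sigma^2(Z_v)\to4\gamma^4,\qquad B(Z_v)=\gamma^2B(\xi_v)+\beta a+o(|a|).$$

Let $k/\bar k\to y\in[0,\infty]$. If $y>0$, then eventually $nv\ge x_n$, and $\Delta_n=o(\delta)$ by (3.7). Lemma 4 and Step 4 give $Q(m,k)\sim R(m,k)$ as before. If $y=0$, they give $Q(m,k)\ge(4\gamma^4+o(1))/k$ from the variance term alone. In both cases $\bar kQ(m,k)/(4\gamma^4)\to f(y)$, and the proof ends as for Theorem 2. ∎
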